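# How Random Can a Nearly Deterministic Market Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aspnes, Fischer, Fischer, Kao and Kumar studied a market in which each of $h$ known trading strategies is independently present with probability $1/2$. They proved that next-day prediction is PP-complete, and suggested that a market might be close to deterministic and yet look random to efficient algorithms. We ask how large this effect can be in their model.

We give a randomized polynomial-time forecaster whose cumulative log loss, on every feasible price history, is with high probability at most $\lceil\log_2(h+1)\rceil$ times that of the Bayes forecaster, plus two bits. Under the sparse LPN assumption, this factor is optimal up to a constant. Under the same assumption, a specially chosen population can imitate a simple random walk for $\Omega(h\log h)$ days; unconditionally, none can do so for $(\frac12+\epsilon)h\log_2h$ days. Finally, under subexponential LWE, we construct markets with a uniformly random population in which the Bayes forecaster errs on an $O(\log\log h/\log h)$ fraction of the days, while every efficient algorithm errs on an expected fraction of at least $\frac12-o(1)$. The first of these rates is the least possible up to a factor of $O((\log\log h)^2)$.

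## 1 Introduction

Prices may be hard to predict because their past contains little information, or because that information is expensive to extract. Aspnes, Fischer, Fischer, Kao and Kumar [5] studied the second explanation in their *arbitrary strategies* (AS) model. An observer knows $h$ trading strategies and sees the prices, but does not know which strategies are being played. When each strategy is independently present with probability $1/2$, they proved that it is PP-complete to decide whether tomorrow's price is more likely than not to rise. This led them to suggest that an essentially deterministic market could appear random to all efficient observers. Later work defined market efficiency relative to bounded resources [16] and argued for a link with the P versus NP question [21].

The completeness theorem concerns one day at the end of a specially constructed history. A forecaster could be wrong on that day and still have an excellent record. We therefore ask: *over a whole price history, how much worse must an efficient forecaster be than the Bayes forecaster?* For the market just described, we obtain three results.

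1. A logarithmic factor in log loss always suffices, for all strategies and all feasible histories (Theorem 4). No complexity assumption is needed.

2. If sparse learning parity with noise (LPN) is hard, then a logarithmic factor is necessary on some histories. In fact, a population chosen together with the strategies can imitate a simple random walk for $\Omega(h\log h)$ days (Theorem 9). This is the longest possible, up to a constant factor (Corollary 5).

3. If learning with errors (LWE) is subexponentially hard, then a factor of $\Omega(\log h/\log\log h)$ is necessary even on average over a uniformly random population. The Bayes forecaster is then right on almost every day, while efficient algorithms gain only $o(1)$ over a coin toss (Theorem 12).

The third result realizes the suggestion of [5] within their model, assuming LWE. The first puts a limit on it. If the optimal error rate is $o(1/(\log h\log\log h))$, then an efficient algorithm also has vanishing error rate over long horizons (Corollary 6).

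The closest earlier results come from online learning. The halving algorithm [18] makes at most $h$ errors in this market but takes exponential time. The cutting-plane method of Maass and Turán [20] makes $O(h\log h)$ errors in polynomial time. Theorem 4 replaces the factor $h$ in the latter bound by the Bayes loss of the actual history, which is at most $h$ and can be far smaller. Theorem 9 gives evidence that the factor $\log h$ cannot be removed.

Computational gaps are known for the online learning of cryptographically defined concepts [7] and for the agnostic learning of halfspaces over sparse vectors [11]. Those results do not cover a market, where the observations are noiseless, the unknowns are bits, and every coefficient is $-1$, $0$ or $1$. We know of no earlier superconstant gap under these three restrictions. Borrowed techniques are credited where they are used.

Section 2 describes the market and the scoring of forecasts. Section 3 proves the upper bound and then the two lower bounds. Section 4 lists open problems.

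## 2 The Market Model and Its Forecasters

We write $\log$ for $\log_2$, $H$ for Shannon entropy, $H_2$ for the binary entropy function, and $I$ for mutual information. A vector or matrix is *ternary* if its entries lie in $\{-1,0,1\}$.

### 2.1 Defining the Market

We use the many-strategies case of the AS model [5, Section 4.3], with unit of price change $1$. A *market* $\Pi$ consists of $h\ge2$ strategies, a horizon $T$, and a price rule. The *move* on day $t$ is the price change $y_t=P_t-P_{t-1}$.

**Rule 1 (Population).** The population is a hidden vector $X\in\{0,1\}^h$, where $X_i=1$ means that one trader plays strategy $i$. Its prior distribution is uniform.

**Rule 2 (Orders).** On day $t$, each strategy buys one share, holds, or sells one share. These choices form a ternary *order vector* $a_t$, which is a function of $y_1,\dots,y_{t-1}$. The strategies are *passive* if $a_t$ depends only on $t$.

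**Rule 3 (Prices).** Under the *proportional increment* (PI) rule, $y_t=a_t\cdot X$. Under the *fixed increment* (FI) rule, $y_t=\operatorname{sign}(a_t\cdot X)$.

Let $p(y)$ be the prior probability of the history $y=(y_1,\dots,y_T)$. The history is *feasible* if $p(y)>0$.

### 2.2 Scoring Forecasts

A *forecaster* knows $h$, $T$ and the price rule. On day $t$ it has seen $a_1,y_1,\dots,a_{t-1},y_{t-1},a_t$, and it outputs a probability distribution $f_t$ for $y_t$. It may use random coins and keep an internal state.

**Definition 1.** The *loss* of a forecaster on $y$ is $L=\sum_t\log(1/f_t(y_t))$. The *Bayes forecaster* outputs the true conditional distributions, so its loss on a feasible history is
$$L^*=\log(1/p(y))\le h.$$
A forecaster is *$R(h)$-competitive* if, for every market and every feasible history, $L\le R(h)(L^*+1)$ with probability at least $2/3$.

A forecaster also makes a *guess* each day, namely a move to which it gives the largest probability.

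**Lemma 2.** *Fix a market and the coins of a forecaster. The number of wrong guesses on any history is at most $L$. For every $\ell$, at most $2^\ell$ histories have $L\le\ell$.*

**Proof.** A wrong guess implies $f_t(y_t)\le1/2$. The second statement follows from $\sum_y2^{-L(y)}=1$. ∎

In the lower bounds, *efficient* means computable by randomized circuits of size polynomial in $h$. The markets there have polynomial-size descriptions, from which the order vectors can be computed in polynomial time. The forecaster is given the entire description in advance.

## 3 Forecasting the Market

### 3.1 Markets as Convex Bodies

A history imposes linear constraints on $X$ [5], and Bayesian forecasting amounts to counting their 0-1 solutions. We compare this count with a volume. Put
$$J=\Big\lceil\log\Big(1+\min\big\{h,\sqrt{2h\ln(4T)}\big\}\Big)\Big\rceil,\qquad \rho=\frac1{2^J-1}.$$
Thus $J\le\lceil\log(h+1)\rceil$ always, and $J=(\frac12+o(1))\log h$ when $\log T=h^{o(1)}$.

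Let $\mu$ be the uniform probability measure on the solid cube $[-\rho/2,1+\rho/2]^h$. We regard a point $u$ of this cube as a fractional population whose net demand is rounded to the nearest integer. For a history or a prefix $y$, let $K(y)$ be the set of points of the cube that satisfy the following constraint for each day $t$ of $y$.

- Under the PI rule, $|a_t\cdot u-y_t|<1/2$.
- Under the FI rule, $y_t(a_t\cdot u)>1/2$ if $y_t\ne0$, and $|a_t\cdot u|<1/2$ if $y_t=0$.

The vectors $a_t$ are fixed once $y$ is fixed, so $K(y)$ is convex.

**Lemma 3.** *Every history satisfies $\mu(K(y))\ge\frac12\,p(y)^J$.*

**Proof.** Let $X^0,\dots,X^{J-1}$ be independent uniform populations. Let $V$ be independent of them and uniform on $[-\frac12,\frac12]^h$. Define
$$\bar X=\rho\sum_{j=0}^{J-1}2^jX^j,\qquad U=\bar X+\rho V.$$
The coordinates of $\bar X$ are independent and uniform on $\{0,\rho,2\rho,\dots,1\}$. Hence $U$ has distribution exactly $\mu$.

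With probability $p(y)^J$, all $J$ populations produce $y$. The coefficients $\rho2^j$ sum to $1$, so $\bar X$ is a convex combination of these populations. Under the PI rule, it then satisfies $a_t\cdot\bar X=y_t$. Under the FI rule, it satisfies $y_t(a_t\cdot\bar X)\ge1$ if $y_t\neq0$, and $a_t\cdot\bar X=0$ otherwise. In either case $U\in K(y)$, provided that
$$|a_t\cdot V|<\frac1{2\rho}\quad\text{for all }t\le T.\tag{1}$$

Event (1) is independent of the populations. If $1/\rho\ge h$, it holds almost surely. Otherwise $1/\rho^2\ge2h\ln(4T)$, and Hoeffding's inequality bounds its failure probability by $2T\exp(-1/(2\rho^2h))\le1/2$. ∎

### 3.2 An Easy Goal for Market Forecasting: A Logarithmic Factor

We use the algorithm of Dyer, Frieze and Kannan [12]. Given a bounded polytope defined by rational inequalities, it estimates the volume with relative error $\epsilon$ and failure probability $\eta$. Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\eta)$. Polytopes of volume zero are recognized by linear programming.

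Integration over convex bodies was used for prediction in the many-trader limit in [5], and for universal portfolios in [17]. Here Lemma 3 lets us compare such a method with the exact discrete posterior.

**Theorem 4.** *Under either price rule, there is a randomized forecaster, running in time polynomial in $h$, $T$ and $\log(1/\eta)$, such that on every feasible history, with probability at least $1-\eta$,*
$$L\le J\,L^*+2.$$
*In particular, there is a $\lceil\log(h+1)\rceil$-competitive polynomial-time forecaster.*

**Proof.** On day $t$ there are at most $2h+1$ possible moves $z$. For each of them, estimate $\mu(K(y_1,\dots,y_{t-1},z))$ within a factor of $2^{1/(2T)}$, with failure probability $\eta/((2h+1)T)$. Normalize the estimates to obtain $f_t$. If they are all zero, use the uniform distribution.

Up to a null set, these bodies partition $K(y_1,\dots,y_{t-1})$. So if all estimates succeed,
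$$f_t(y_t)\ge2^{-1/T}\,\frac{\mu(K(y_1,\dots,y_t))}{\mu(K(y_1,\dots,y_{t-1}))}.$$
The product over $t$ telescopes, giving $L\le1+\log(1/\mu(K(y)))$. Now apply Lemma 3. ∎

**Corollary 5.** *Fix $\epsilon>0$, let $h$ be large, and let $T=\lceil(\frac12+\epsilon)h\log h\rceil$. There is a randomized polynomial-time test, using the moves and their order vectors, with the following property. In every FI market, it accepts each feasible history with probability at least $1-2^{-h}$, and accepts a uniform string in $\{-1,1\}^T$ with probability at most $2^{-h}$.*

**Proof.** Run the forecaster with $\eta=2^{-h}$, and accept if $L\le Jh+2$. Theorem 4 covers feasible histories. By Lemma 2, a uniform string is accepted with probability at most $2^{Jh+2-T}\le2^{-h}$. ∎

**Corollary 6.** *Consider an FI market with a uniform population, in which the Bayes forecaster guesses wrongly on an expected fraction $\beta$ of the days. Then a polynomial-time forecaster guesses wrongly on an expected fraction of at most*
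$$J\beta\log(2e/\beta)+3/T.$$

**Proof.** There are three possible moves. The chain rule, Fano's inequality and concavity give
$$\mathbb E L^*=\sum_tH(y_t\mid y_1,\dots,y_{t-1})\le T(H_2(\beta)+\beta)\le T\beta\log(2e/\beta).$$
Use Theorem 4 with $\eta=1/T$. By Lemma 2, the expected number of wrong guesses is at most $J\,\mathbb EL^*+3$. ∎

### 3.3 A Hard Goal for Market Forecasting: A Smaller Factor

Each lower bound uses one of the following assumptions. Both are understood to hold for all sufficiently large values of the parameter.

**A1 (Sparse LPN).** There are constants $w$ and $0<\delta<1$ and, for each $k$, a distribution on 0-1 matrices $M$ with $\lceil k^{1+\delta}\rceil$ rows, $k$ columns, and at most $w$ ones per row, with the following property. Let $s$ be a uniform 0-1 vector, and let $e$ have independent Bernoulli$(k^{-\delta})$ entries. Then polynomial-size circuits distinguish $(M,Ms+e\bmod2)$ from $(M,\text{uniform})$ with advantage at most $k^{-\delta}$.

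**A2 (Subexponential LWE).** There is an integer $C\ge1$ such that, for $\kappa=d^C$, some efficiently samplable distribution $\chi$ on the integers in $[-\kappa,\kappa]$ has the following property. Let $A$ be a uniform matrix over $\mathbb Z_{2^d}$ with $\kappa$ columns and $\operatorname{poly}(d)$ rows. Let $s$ be uniform, and let $e$ have independent entries from $\chi$. Then circuits of size $2^{O(d)}$ distinguish $(A,As+e\bmod2^d)$ from uniform with advantage $d^{-\omega(1)}$.

Assumption A1 goes back to Alekhnovich [2]; see also [4] and the overview in [6]. It is conjectured to hold for random rows of constant weight $w\ge3$ when $\delta$ is small. Assumption A2 concerns Regev's problem [22] with modulus $2^{\kappa^{1/C}}$ and adversaries of size $2^{O(\kappa^{1/C})}$. It suffices that this be hard for one constant $C$, however large.

#### 3.3.1 Reductions from Modular Arithmetic to Unit Orders

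We want each linear measurement of the population to yield $\Omega(\log h)$ unpredictable bits. This calls for a polynomially large modulus. However, a strategy trades only one share, so subtracting a modulus $q$ directly would cost $q$ strategies per measurement.

Instead, we reduce many measurements at once modulo the lattice of a Hadamard matrix. Its basis is ternary, although its index is large. The recursion is in the spirit of the classical coin-weighing constructions [10].

Let $b=2^d$, and define
$$F=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes d},\qquad\Lambda=F\mathbb Z^b,\qquad G=\mathbb Z^b/\Lambda,\qquad\|v\|=\|F^{-1}v\|_\infty .$$
The matrix $F$ is symmetric, and $F^{-1}=F/b$. Therefore
$$b\mathbb Z^b\subseteq\Lambda,\qquad\|v\|\le\|v\|_\infty\le b\|v\|.\tag{2}$$
For $g\in G$, let $[g]$ be its unique representative in $F[0,1)^b$. This integer vector is computable in polynomial time, and $\|[g]\|<1$.

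**Lemma 7.** *Let $\nu=bd/2$. There is a ternary $b\times\nu$ matrix $D$, with columns $g_1,\dots,g_\nu$, that has the following properties.*

1. *The subgroup $G_j$ of $G$ generated by $g_1,\dots,g_j$ has order $2^j$, and $G_\nu=G$. Consequently, $z\mapsto Dz\bmod\Lambda$ is a bijection from $\{0,1\}^\nu$ to $G$.*
2. *Each row of $D$ has fewer than $b$ nonzero entries.*
3. *$\|Dz\|\le d$ for every $z\in\{0,1\}^\nu$.*

**Proof.** Index the coordinates by $x\in\{0,1\}^d$. Let $R_l$ apply the $2\times2$ Hadamard matrix in the $l$-th tensor factor and the identity in the others. Put $F_l=R_1\cdots R_l$ and $\Lambda_l=F_l\mathbb Z^b$, so that $\Lambda_0=\mathbb Z^b$ and $\Lambda_d=\Lambda$. The matrix $F_l$ is ternary and has $2^l$ nonzero entries per row.

The $2\times2$ Hadamard matrix generates the integer pairs with even sum. Hence $\mathbb Z^b/R_l\mathbb Z^b\cong\mathbb Z_2^{b/2}$, with a basis consisting of the unit vectors indexed by the $x$ with $x_l=0$. The corresponding columns of $F_{l-1}$ form a basis of $\Lambda_{l-1}/\Lambda_l\cong\mathbb Z_2^{b/2}$. List these columns for $l=d,d-1,\dots,1$ to obtain $D$. This proves the first property.

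A row of $D$ has at most $\sum_l2^{l-1}<b$ nonzero entries. Finally, level $l$ contributes to $F^{-1}Dz$ a vector $R_d^{-1}\cdots R_l^{-1}z'$ with $z'\in\{0,1\}^b$. Each $R_j^{-1}=R_j/2$ does not increase the $\ell_\infty$ norm. So each of the $d$ levels contributes at most $1$ to $\|Dz\|$. ∎

The next lemma encodes large but rare errors with a constant number of strategies per measurement. It uses disjoint recovery sets from a finite geometry, a familiar device in coding theory [13].

**Lemma 8.** *There is a ternary matrix with $b^2$ rows and $4b^2$ columns such that every integer vector with at most one nonzero entry, of absolute value at most $b$, is the sum of a subset of the columns.*

**Proof.** Index the rows by the points of the affine plane over the field with $b$ elements. As columns, take the indicator vectors of the $b^2$ points and of the $b^2$ nonvertical lines, each with both signs. To put the value $v\ge0$ at a point, add $v$ nonvertical lines through it and subtract their other points. These other points are all distinct. For $v<0$, reverse the signs. ∎

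#### 3.3.2 Chosen Populations Can Imitate a Random Walk

**Theorem 9.** *Assume A1. There is a constant $c>0$ for which the following statements hold.*

1. *For every large $h$, there is a joint distribution of an FI market $\Pi$ and a population $X\in\{0,1\}^h$, with horizon $T\ge ch\log h$, that has the following property. Let $y$ be the resulting history, and let $y'$ be an independent uniform string in $\{-1,1\}^T$. Every efficient test distinguishes $(\Pi,y)$ from $(\Pi,y')$ with advantage at most $h^{-c}$ for all large $h$.*
2. *Under either price rule, no efficient forecaster is $(c\log h)$-competitive.*

*Remark.* The population in the first statement is correlated with the strategies and is not uniform. The second statement refers to the Bayes forecaster for the uniform prior, as in Definition 1.

**Proof.** Take $M$ from A1, and let $b=2^d$ be the largest power of two not exceeding $k^{\delta/5}$. Delete fewer than $b^2$ rows of $M$ so that the number $n$ of rows is divisible by $b^2$. For large $k$, we have $kb\le n\le k^2$ and $\nu\le b^2$.

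*A pseudorandom pad.* We lift LPN along the subgroup chain of Lemma 7. A similar lifting to $\mathbb Z_{2^\lambda}$ appears in [19]. Draw $\nu$ independent pairs $(s^j,e^j)$ as in A1. For $l\le k$ and $i\le n$, define elements of $G$ by
$$\sigma_l=\sum_js^j_lg_j,\qquad\varepsilon_i=\sum_je^j_ig_j,\qquad\pi_i=\sum_lM_{il}\sigma_l+\varepsilon_i.$$
Thus $\pi=\sum_j(Ms^j+e^j)g_j\in G^n$, where the coefficients are computed over the integers.

In hybrid $j$, replace the first $j$ terms of this sum by a uniform element of $G_j^n$. Given $M$ and a challenge $v\in\{0,1\}^n$, form the sum of a uniform element of $G_{j-1}^n$, the vector $vg_j$, and freshly sampled terms $j+1,\dots,\nu$. Since $2g_j\in G_{j-1}$, this sum has the distribution of hybrid $j-1$ when $v=Ms+e\bmod2$. It has the distribution of hybrid $j$ when $v$ is uniform. Hence, given $M$, efficient tests distinguish $\pi$ from a uniform element of $G^n$ with advantage at most $\nu k^{-\delta}\le k^{-3\delta/5}$.

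*The values to be revealed.* Let $\lambda=\lfloor d/3\rfloor$. Independently choose $Y_1,\dots,Y_n$ uniformly from $\{-2^{\lambda-1},\dots,2^{\lambda-1}-1\}^b$, and put $o_i=[Y_i-\pi_i]$. The market will depend only on $(M,o)$.

If $\pi$ were uniform, then $(M,o)$ would be independent of $Y$. Let $Y'$ be an independent copy of $Y$. Two applications of the preceding bound show that
$$(M,o,Y)\ \text{ and }\ (M,o,Y')\ \text{ are indistinguishable up to advantage }2k^{-3\delta/5}.\tag{3}$$

Each coordinate of $F^{-1}Y_i$ has mean at most $1/2$ in absolute value. By Hoeffding's inequality, $\|Y_i\|\le1$ for all $i$, except with probability $2nb\exp(-b^{1/3}/2)$. In that case,
$$Y_i=o_i+\sum_lM_{il}[\sigma_l]+[\varepsilon_i]+Fc_i\tag{4}$$
for integer vectors $c_i$ with $\|c_i\|_\infty\le w+3$. Indeed, $Y_i$ is congruent modulo $\Lambda$ to the sum of the first three terms, and the bound is the triangle inequality for $\|\cdot\|$.

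Divide the indices $i$ into groups of size $b^2$, and let $C_0=\lceil15/\delta\rceil$. The $\varepsilon_i$ are independent, and each is nonzero with probability at most $\nu k^{-\delta}$. So every group has fewer than $C_0$ nonzero $\varepsilon_i$, except with probability $n(b^2\nu k^{-\delta})^{C_0}\le1/k$.

*Unit orders.* Suppose that neither exceptional event occurs. We write the $nb$ scalar equations (4) as $Y=Bx$, where $x$ is a 0-1 vector and $B$ is a ternary matrix depending only on $(M,o)$. Any integer multiple $\tau v$ of a ternary column $v$, with $|\tau|\le q$, is a subset sum of $q$ copies of $v$ and $q$ copies of $-v$. The four terms of (4) are handled as follows.

- The known offsets $o_i$ use $b$ columns, whose variables all equal $1$. Their entries can be chosen to have the required row sums, by (2).
- Each of the $kb$ coordinates of the vectors $[\sigma_l]$ has absolute value at most $b$ and multiplies a 0-1 column. These use $2kb^2\le2nb$ columns.
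- The errors $[\varepsilon_i]$ use $C_0$ copies of the matrix of Lemma 8 for each group and each of the $b$ coordinates. This takes $4C_0nb$ columns.
- Each of the $nb$ coordinates of the vectors $c_i$ multiplies a column of $F$. These use $2(w+3)nb$ columns.

The total is $\Theta(nb)$ columns. If an exceptional event occurs, we keep $B$ and choose $x$ arbitrarily.

*The markets.* For the PI rule, use the rows of $B$ as passive order vectors, and use $x$ as the population. The history is then $Y$.

For the FI rule, duplicate every column together with its variable, and add $2^\lambda$ strategies whose variables equal $1$. For any row $a$ of $B$ and any integer $\theta$ with $|\theta|<2^{\lambda-1}$, there is now an order vector with net demand $2(a\cdot x-\theta)+1$. The price rises if $a\cdot x\ge\theta$ and falls otherwise. Let the strategies spend $\lambda$ days on a binary search for each entry of $Y$, choosing each threshold from the preceding moves. The moves are the binary digits of that entry plus $2^{\lambda-1}$.

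The FI market has $\Theta(nb)=\Theta(k^{1+6\delta/5})$ strategies and lasts $\lambda nb$ days. For a given large $h$, choose $k$ so that the number of strategies is at most $h$ and is $\Omega(h)$. Pad with strategies that always hold. Then $\lambda nb=\Theta(h\log h)$. The digits obtained from $Y'$ are independent fair bits, so (3) and the bounds on the exceptional events prove the first statement.

For the second statement, fix an efficient forecaster for either rule. The history obtained from $Y'$ is independent of the market and uniform on a set of size $2^{\lambda nb}$. By Lemma 2, its loss exceeds $\lambda nb/2$ with probability $1-o(1)$. This event is efficiently testable, so the same holds for the real history. By averaging, some fixed market and feasible history give $L>\lambda nb/2$ with probability $1-o(1)$ over the forecaster's coins. Since $L^*\le h$, the competitive ratio is $\Omega(\log h)$. ∎

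#### 3.3.3 Random Populations Can Be Unpredictable

The preceding proof chose the carries $c_i$ to fit the secrets. With a uniform population we cannot do this, so we hide the carries under independent noise. The next lemma supplies that noise using logarithmically many bits per coordinate. It is an elementary relative of the leftover hash lemmas over the integers [1].

**Lemma 10.** *Let $m$ be large, and let $N=\lceil40m\ln m\rceil$. There is a ternary $m\times N$ matrix $W$ with the following property. If $z$ is uniform on $\{0,1\}^N$, and $\xi$ is a random integer vector independent of $z$ with $\|\xi\|_\infty\le m^{1/8}$, then*
$$I(\xi;\,Wz+\xi)\le m^{9/10}.$$

**Proof.** Put $S=Wz$ and $\ell=\lceil m^{1/4}\rceil$, and let $\hat S_i=\lfloor S_i/\ell\rfloor$. Given $\hat S$, each coordinate of $S+\xi$ has at most $\ell+2m^{1/8}$ possible values. Also $H(S)=H(\hat S)+H(S\mid\hat S)$. For every fixed $W$, the chain rule therefore gives
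$$I(\xi;S+\xi)=H(S+\xi)-H(S)\le m\log(\ell+2m^{1/8})-\sum_iH(S_i\mid\hat S_i,S_{-i}),\tag{5}$$
where $S_{-i}$ lists the coordinates other than $i$. The right side does not involve $\xi$. We bound its expectation when the entries of $W$ are independently $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Fix $i$. Let $q$ be the conditional distribution of $S_i$ given $W$ and $S_{-i}$, and put $\tau=\sum_v|q(v)-q(v-1)|$. We first show that $\mathbb E\tau$ is small.

The rows of $W$ other than $W_i$ define a map on $\{0,1\}^N$ with at most $(2N+1)^m$ fibers. Let $z'$ be uniform in the fiber of $z$. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Summing over the fibers gives
$$\Pr[\operatorname{dist}(z,z')\le N/4]\le(2N+1)^me^{-N/8}\le N^{-3/2}.$$

Let $\Delta=W_i\cdot(z-z')$. Expanding the square shows that
$$\mathbb E\sum_v(q(v)-q(v-1))^2=2\big(\Pr[\Delta=0]-\Pr[\Delta=1]\big).\tag{6}$$
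The row $W_i$ is independent of $(z,z')$. Given that their distance is $r$, the variable $\Delta+r$ is binomial with parameters $2r$ and $1/2$. The difference of probabilities in (6) is then
$$\binom{2r}{r}\frac{4^{-r}}{r+1}\le(r+1)^{-3/2}.$$
Thus (6) is $O(N^{-3/2})$.

By Cauchy–Schwarz, the terms with $|v|\le N^{3/4}$ contribute $O(N^{-3/8})$ to $\mathbb E\tau$. Since $\mathbb ES_i^2\le N$, Chebyshev's inequality shows that the other terms contribute $O(N^{-1/2})$. Hence $\mathbb E\tau=O(N^{-3/8})$.

On each interval $\{j\ell,\dots,j\ell+\ell-1\}$, lower $q$ to its minimum on that interval. This removes total mass at most $\ell\tau$, and what remains is uniform on each interval. By concavity of entropy,
$$\mathbb E_WH(S_i\mid\hat S_i,S_{-i})\ge(1-\ell\,\mathbb E\tau)\log\ell.$$
The expectation of the right side of (5) is therefore $O(m^{7/8}\log m)$. For large $m$, some $W$ makes it at most $m^{9/10}$. ∎

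We now define the measurements that the market will reveal. Take $d$ and $\kappa$ from A2, and set
$$b=2^d,\qquad k=(\kappa+d)d,\qquad n=\kappa d^2,\qquad m=n^{10}.$$
Fix $N$ and $W$ from Lemma 10. All of $k,n,m,N$ are polynomial in $d$, and $kd\le2n$.

From disjoint parts of a uniform population, form the following matrices.

- For $j\le k$, the $m\times b$ matrix $U_j$ has rows $(Dz)^\top$, with separate bits $z\in\{0,1\}^\nu$ for each row.
- For $i\le n$, the matrices $Z_i$ and $Z'_i$ are $N\times b$ matrices of bits.

Given a 0-1 matrix $M$ of size $n\times k$, define the *blocks*
$$Y_i=\sum_{j=1}^kM_{ij}U_j+WZ_i+WZ'_iF\qquad(i=1,\dots,n).\tag{7}$$
There are $r=nmb$ entries in all. Each is a linear form in the population with ternary coefficients. By Lemma 7, at most $kb+N+Nb\le\Gamma$ of its coefficients are nonzero, where $\Gamma=3Nb$. The number of population bits used is
$$km\nu+2nNb=\Theta(r\log d).\tag{8}$$

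By (8), most blocks have little entropy given their predecessors. Nevertheless, for each $i$ there are matrices $M$ that look uniform and make block $i$ highly uncertain. This adapts the lossy-matrix method [14, 3, 9] to next-block pseudoentropy [15]. Below, reduction modulo $\Lambda$ and the operation $[\cdot]$ apply to each row of a matrix.

**Lemma 11.** *Fix $i$ and $M$. Suppose that there are integer matrices $V$ of size $k\times d$ and $E$ of size $n\times d$, with all $|E_{lc}|\le\kappa$, such that*
$$(MV)_{lc}\equiv E_{lc}+\mathbf 1_{l=i}\,2^{c-1}\pmod b\qquad\text{for all }l,c.\tag{9}$$
*Then $H(Y_i\mid Y_{<i})\ge mb\,(d/2-O(\log d))$, where $Y_{<i}=(Y_1,\dots,Y_{i-1})$.*

**Proof.** For the analysis, draw independent uniform 0-1 matrices $Q_1,\dots,Q_d$ of size $m\times b$, independently of the population. Define
$$U^0_j=U_j-\sum_cV_{jc}Q_c\bmod\Lambda,\qquad\Xi_l=\sum_cE_{lc}Q_c.$$
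By Lemma 7, the rows of the $U_j$ are independent and uniform modulo $\Lambda$. Hence $U^0$ is independent of $Q$.

For $l<i$, equations (2) and (9) give an integer matrix $C_l$ such that
$$\sum_jM_{lj}U_j=\sum_jM_{lj}[U^0_j]+\Xi_l+C_lF.$$
The entries of $\Xi_l$ have absolute value at most $\kappa d$. By Lemma 7 and (2), those of $C_l$ have absolute value at most $kd+k+\kappa d\le6n$. Both bounds are below $m^{1/8}$ for large $d$. Substitution in (7) gives
$$Y_l=\sum_jM_{lj}[U^0_j]+(\Xi_l+WZ_l)+(C_l+WZ'_l)F.$$

Let $\mathcal O$ list the columns of the two parenthesized matrices for all $l<i$. Then $Y_{<i}$ is a function of $U^0$ and $\mathcal O$. The list has at most $2nb$ columns, and they are independent conditionally on $(Q,U)$. Each has the form $\xi+Wz$, where $\xi$ is determined by $(Q,U)$ and $z$ is independent of $(Q,U)$. Lemma 10 yields
$$I(Q;Y_{<i},U^0)=I(Q;Y_{<i}\mid U^0)\le I(Q,U;\mathcal O)\le2nb\,m^{9/10}=2mb.\tag{10}$$

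Let $\bar Q=\sum_c2^{c-1}Q_c\bmod\Lambda$. Before reduction, the entries of this sum are independent and uniform on $\{0,\dots,b-1\}$. By (2), $\bar Q$ is uniform on $G^m$, so its entropy is $mbd/2$. Row $i$ of (9) gives
$$Y_i\equiv\sum_jM_{ij}U^0_j+\bar Q+(\Xi_i+WZ_i)\pmod\Lambda.$$
Thus $\bar Q$ is determined by $Y_i$, $U^0$, and the matrix $\Xi_i+WZ_i$, whose entries lie in $[-2N,2N]$. Together with (10), this gives
$$mbd/2-2mb\le H(\bar Q\mid Y_{<i},U^0)\le H(Y_i\mid Y_{<i})+mb\log(4N+1).$$
Since $\log N=O(\log d)$, the lemma follows. ∎

**Theorem 12.** *Assume A2. For every large $h$, there is a distribution on FI markets with $h$ strategies and horizon $T=\Theta(h\log h/\log\log h)$ with the following properties. The population is uniform and independent of the market.*

1. *The Bayes forecaster always guesses wrongly on at most an $O(\log\log h/\log h)$ fraction of the days.*
2. *Every efficient algorithm that guesses each day whether the price will rise is wrong on an expected fraction*
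$$\frac12\pm O\left(\sqrt{\frac{\log\log h}{\log h}}\right)$$
*of the days.*

*Furthermore, for each price rule there is a distribution on markets, with an independent uniform population, on which every efficient forecaster has $\mathbb EL=\Omega(h\log h/\log\log h)$, although $L^*\le h$. For the PI rule, the strategies are passive.*

*Remark.* Expectations are over the market, the population, and the algorithm's coins. By Corollary 6 and concavity, the second property forces an expected Bayes error rate of $\Omega(1/(\log h\log\log h))$. So the first property is optimal up to a factor of $O((\log\log h)^2)$.

**Proof.** Choose a uniform $n\times(\kappa+d)$ matrix $A$ over $\mathbb Z_b$. As in [8], expand each entry into $d$ bits. This gives a uniform 0-1 matrix $M$ of size $n\times k$, and $A=MP$ for a fixed integer matrix $P$. Define the blocks by (7).

*The FI market.* Add $8\Gamma$ *reference* strategies. On each of the first $8\Gamma$ days, a different reference strategy buys while all other strategies hold. The prices reveal which reference strategies are present. At least $2\Gamma$ of them are, except with probability $e^{-\Gamma}$. In the exceptional case, all strategies hold from then on. Otherwise, for any entry $v$ of any block and any integer $\theta$ with $|\theta|\le2\Gamma$, the strategies can form an order vector with net demand $v-\theta$.

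Let $\lambda=\lceil\log(4d\sqrt\Gamma)\rceil=d/2+O(\log d)$. Give each entry $v$ the window
$$\lfloor\mathbb E[v\mid M]\rfloor+\{-2^{\lambda-1},\dots,2^{\lambda-1}-1\}.$$
For large $d$, these windows lie in $[-2\Gamma,2\Gamma]$. By Hoeffding's inequality, every entry lies in its window, except with probability $2re^{-2d^2}$.

The market processes the blocks in order and spends $\lambda$ days on a binary search for each entry. Each day, $\theta$ is the largest element of the lower half of the current interval. The search continues in the upper half if the price rises, and in the lower half otherwise. The thresholds within a search are distinct, so each search has at most one day with no price change.

By (8), the market has $\Theta(r\log d)$ strategies. Its horizon is $8\Gamma+\lambda r=\Theta(rd)$, and $\log r=d+O(\log d)$. Increasing $d$ by one changes the number of strategies by a bounded factor. Padding with strategies that always hold therefore gives the stated parameters for every large $h$. The first property follows from Lemma 2 and $L^*\le h$.

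*Changing the matrix.* Fix a block $i$. In *experiment $i$*, replace $A$ by
$$\big(A'\ \big|\ A'S+E+\Theta_i\big)\bmod b.$$
Here $A'\in\mathbb Z_b^{n\times\kappa}$ and $S\in\mathbb Z_b^{\kappa\times d}$ are uniform, and $E$ has independent entries from $\chi$. The matrix $\Theta_i$ is zero except for row $i$, which is $(1,2,\dots,2^{d-1})$.

Apply A2 to the last $d$ columns, one at a time. Circuits of size $2^{O(d)}$ distinguish the new matrix from a uniform one with advantage $d^{-\omega(1)}$. This bound is uniform in $i$, since the worst $i$ can be built into the circuit. Moreover, every matrix $M$ arising in experiment $i$ satisfies (9), with $V=P\binom{-S}{\mathrm{Id}}$.

*The error rate.* Fix an efficient algorithm and a matrix $M$ arising in experiment $i$. Let $\beta$ be the algorithm's expected error rate during the $\lambda mb$ days of block $i$.

Suppose that we know $Y_{<i}$, the reference variables, and the algorithm's coins. These determine the history before block $i$. Suppose that we are also told on which days of block $i$ the algorithm errs, and which day of each search, if any, is the first with no price change. By running the algorithm, we can reconstruct the moves of the block one at a time. This recovers $Y_i$, except with probability $e^{-\Gamma}+2re^{-2d^2}=2^{-\Omega(d^2)}$.

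The error pattern has entropy at most $\lambda mbH_2(\beta)$. The coins and the reference variables are independent of the blocks. Fano's inequality therefore gives
$$H(Y_i\mid Y_{<i})\le\lambda mb\,H_2(\beta)+mb\log(\lambda+1)+O(1).$$
By Lemma 11, $H_2(\beta)\ge1-O(\log d/d)$. Since $1-H_2(\beta)\ge2(\beta-\frac12)^2$, we conclude that
$$|\beta-\tfrac12|=O\big(\sqrt{\log d/d}\big).$$

Given $A$, a circuit of size $2^{O(d)}$ can build the market, sample the population, and test whether the algorithm errs on a random day of block $i$. Hence the expected error rate on block $i$ for uniform $A$ differs from that in experiment $i$ by $d^{-\omega(1)}$. The initial $8\Gamma$ days are an $O(1/d)$ fraction of the horizon. Averaging over the blocks proves the second property.

*The loss.* For the FI rule, a guess of the move also answers whether the price rises. The second property and Lemma 2 thus give $\mathbb EL\ge(\frac12-o(1))T$.

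For the PI rule, use the $r$ linear forms in (7) as passive order vectors, block by block. Given an efficient forecaster, mix each of its forecasts equally with the uniform distribution on $\{-h,\dots,h\}$. This adds at most one bit to each day's loss and bounds that loss by $\log(4h+2)=O(d)$.

Expected log loss is at least conditional entropy. By Lemma 11, in experiment $i$ the modified forecaster loses on average at least $d/2-O(\log d)$ bits per day of block $i$. Consider the test that picks a random day of the block and accepts with probability equal to that day's loss divided by $\log(4h+2)$, computed to within $2^{-d}$. It transfers this bound to uniform $A$ with error $o(1)$. Summing over the blocks, the original forecaster has
$$\mathbb EL\ge r\,(d/2-O(\log d))=\Omega(h\log h/\log\log h).\qquad∎$$

## 4 Future Research Directions

Two quantitative gaps remain. Under A1, the best competitive ratio is $\Theta(\log h)$, but we do not know whether the constant $\frac12$ obtained for polynomial horizons is optimal. Under A2, the best ratio of expected losses for a uniform population lies between $\Omega(\log h/\log\log h)$ and $O(\log h)$. The missing factor in the lower bound is the number of bits per coordinate that Lemma 10 spends on hiding carries.

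Lemma 3 relies on the population variables being fair bits. It would be useful to know which other priors permit a logarithmic ratio, particularly when a few traders choose among very many strategies. Finally, our hard markets use strategies designed for the reductions. Whether a growing gap can arise from trading rules used in practice, such as momentum and contrarian rules, is not settled by these constructions.

## References

[1] S. Agrawal, C. Gentry, S. Halevi, and A. Sahai. Discrete Gaussian leftover hash lemma over infinite domains. *ASIACRYPT*, 2013.

[2] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[3] J. Alwen, S. Krenn, K. Pietrzak, and D. Wichs. Learning with rounding, revisited. *CRYPTO*, 2013.

[4] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

[5] J. Aspnes, D. F. Fischer, M. J. Fischer, M.-Y. Kao, and A. Kumar. Towards understanding the predictability of stock markets from the perspective of computational complexity. *SODA*, 2001. arXiv:cs/0010021.

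[6] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[7] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing* 23, 1994.

[8] D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan. Key homomorphic PRFs and their applications. *CRYPTO*, 2013.

[9] Z. Brakerski and N. Döttling. Hardness of LWE on general entropic distributions. *EUROCRYPT*, 2020.

[10] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics* 18, 1966.

[11] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[12] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* 38, 1991.

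[13] A. Fazeli, A. Vardy, and E. Yaakobi. Codes for distributed PIR with low storage overhead. *ISIT*, 2015.

[14] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.

[15] I. Haitner, O. Reingold, and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. *STOC*, 2010.

[16] J. Hasanhodzic, A. W. Lo, and E. Viola. A computational view of market efficiency. arXiv:0908.4580, 2009.

[17] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *Journal of Machine Learning Research* 3, 2002.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[19] H. Liu, X. Wang, K. Yang, and Y. Yu. The hardness of LPN over any integer ring and field for PCG applications. *EUROCRYPT*, 2024.

[20] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.

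[21] P. Maymin. Markets are efficient if and only if P = NP. arXiv:1002.2284, 2010.

[22] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56, 2009.
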